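\documentclass[11pt]{amsart}

\usepackage{times,amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Redundant Frames and the Worst Order]{Redundant Frames and the Worst Order for the Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Czaja and Tanis proved that a Riesz basis which is effective for the Kaczmarz algorithm must be orthonormal, and they pointed to redundant frames as the place to look for good sequences. We show that redundancy can itself force the existence of a very bad order. Every unit norm frame for $\R^d$ with coherence bounded away from $1$, a bounded ratio of frame bounds, and a sufficiently large lower frame bound can be ordered so that one pass of the algorithm sends some error vector almost to its negative. The threshold does not depend on $d$. The statement fails in $\mathbb{C}^d$, and it fails in real infinite dimensional space: in both settings we give nearly tight frames of coherence at most $1/2$ and arbitrarily high redundancy that are almost effective in every order, with an absolute bound. We also show that the only Bessel sequences effective in every order are orthonormal bases with repetitions.
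\end{abstract}

\maketitle

\section{Introduction}

The algorithm that Kaczmarz \cite{K} published in 1937 solves a linear system by projecting the current guess onto the solution set of one equation after another. Kwapie\'n and Mycielski \cite{KM} studied it in a Hilbert space $\mathbb{H}$, in the following form. For unit vectors $e_0,e_1,\dots$ and $x\in\mathbb{H}$, put $x_{-1}=0$ and
\begin{equation}\label{kacz}
x_k=x_{k-1}+\ip{x-x_{k-1}}{e_k}\,e_k,\qquad k\ge0 .
\end{equation}
They called the sequence \emph{effective} if $x_k\to x$ for every $x$, and they characterized such sequences through tight frames. Haller and Szwarc \cite{HS} found a second characterization, through partial isometries.

Czaja and Tanis \cite{CT} required $\{e_k\}$ to be a Bessel sequence, which limits how often an equation can be reused. They also weakened the goal: the sequence is \emph{almost effective} with bound $\theta<1$ if $\lim_k\|x-x_k\|^2\le\theta\|x\|^2$ for every $x$. They proved that a frame is almost effective when the triangular part of its Gram matrix is bounded, and that an effective Riesz basis is orthonormal. From the second result they concluded that one should look for good sequences among redundant frames.

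Frame bounds do not depend on the order of the vectors, but the algorithm does. Redundancy certainly helps when the vectors are drawn at random. By the theorem of Strohmer and Vershynin \cite{SV}, if $n$ unit vectors have lower frame bound $A$, then $n$ independent uniform draws multiply the expected squared error by at most $\ee^{-A}$. For a fixed order, upper estimates and examples of slow convergence were given by Oswald \cite{O}, Oswald and Zhou \cite{OZ}, Sun and Ye \cite{SY}, and recently Yu and Diakonikolas \cite{YD}. The slow examples in these papers are specially constructed systems. They leave open whether a well chosen redundant frame, such as an equiangular tight frame or a random frame, is good in every order.

We show that for real finite frames the answer is no. Fix $\mu<1$, $\kappa\ge1$ and $\alpha>0$. Take \emph{any} unit norm frame for $\R^d$ whose pairwise inner products are at most $\mu$ in absolute value and whose bounds satisfy $A\ge A_0(\mu,\kappa,\alpha)$ and $B\le\kappa A$. Theorem \ref{main} provides an order and a unit vector $x$ for which one full pass of \eqref{kacz} returns $2x$ instead of $x$, up to an error $\alpha$. So the almost effectiveness of these frames cannot be improved to a bound that is independent of both the order and the redundancy. To our knowledge, no earlier lower bound of this kind applies to every frame in such a class. We also show by examples that the theorem needs both the real scalars and the finite dimension.

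Section \ref{s:2} fixes notation and recalls earlier results. Section \ref{s:3} determines the Bessel sequences that are effective in every order. The lower bound for real frames is proved in Section \ref{s:4}, and the complex and infinite dimensional examples are given in Section \ref{s:5}. Section \ref{s:6} draws consequences for linear systems and for averaging on graphs.

\section{Preliminary Results}\label{s:2}

Let $F$ be a finite or countable family of unit vectors in a real or complex Hilbert space $\mathbb{H}$. It is a \emph{frame} with bounds $0<A\le B<\infty$ if
$$
A\|x\|^2\le\sum_{e\in F}|\ip{x}{e}|^2\le B\|x\|^2\qquad(x\in\mathbb{H}),
$$
and it is \emph{Bessel} if the second inequality holds. Its \emph{coherence} is the supremum of $|\ip ef|$ over pairs of different members. An \emph{order} of $F$ is a finite or infinite list $e_0,e_1,\dots$ in which each member appears once. For a finite list, a limit means the last term.

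Let $P_e$ be the orthogonal projection onto $e^\perp$. Then $x-x_k=P_{e_k}\cdots P_{e_0}x$. Step $k$ lowers the squared norm of the error by $|c_k|^2$, where $c_k=\ip{x-x_{k-1}}{e_k}$, so $c\in\ell^2$. If $F$ is Bessel, the \emph{error operator} $Tx=\lim_k(x-x_k)$ of the order therefore exists, and
\begin{equation}\label{energy}
Tx=x-\sum_kc_ke_k,\qquad \|x\|^2=\|Tx\|^2+\sum_k|c_k|^2 .
\end{equation}
The order is effective if $T=0$, and almost effective with bound $\theta$ if $\|T\|^2\le\theta$. In the notation of \cite{KM}, $c_k=\ip{x}{g_k}$, where $g_k=e_k-\sum_{i<k}\ip{e_k}{e_i}g_i$ is the auxiliary sequence. Thus $1-\|T\|^2$ is the optimal lower frame bound of $\{g_k\}$, as in \cite[Theorem 3.1]{CT}. The results whose limits we examine are the following.

\begin{theorem}[Czaja, Tanis {\cite[Theorems 3.1, 4.1, 4.3]{CT}}]\label{ct}
A frame $\{e_k\}$ of unit vectors is almost effective if the lower triangular part of its Gram matrix is bounded on $\ell^2$. A Riesz basis of unit vectors is effective only if it is orthonormal.
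\end{theorem}

We will use one consequence of \eqref{energy}. We have
$$
\|c\|^2+\|x-Tx\|^2=2\,\mathrm{Re}\ip{x}{x-Tx}\le2\sum_k|c_k||\ip{x}{e_k}|\le\|c\|^2+\sum_k|\ip x{e_k}|^2 ,
$$
and hence
\begin{equation}\label{move}
\|x-Tx\|^2\le\sum_{e\in F}|\ip xe|^2 .
\end{equation}

The next example is the closest predecessor of our lower bound.

\begin{example}[Oswald, Zhou \cite{OZ}]\label{plane}
The vectors $(\cos\frac{k\pi}n,\sin\frac{k\pi}n)$, $0\le k<n$, form a tight frame for $\R^2$. In this order, $T$ rotates $x=(0,1)$ through the angle $\pi-\pi/n$ and multiplies its length by $\cos^{n-1}(\pi/n)$. Hence $Tx\to-x$ as $n\to\infty$.
\end{example}

Dragging a vector along by slowly turning projections is an old device. It is familiar from quantum measurement \cite{AV} and from divergent products of projections \cite{KoM}. In Example \ref{plane} it works because consecutive vectors are nearly parallel. In Section \ref{s:4} the frame is given to us, and no two of its vectors are nearly parallel.

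\section{Sequences Effective in Every Order}\label{s:3}

The second part of Theorem \ref{ct} extends to redundant frames if effectiveness is required in all orders. Here the algorithm is run anew for each order. This differs from rearranging the series $\sum\ip x{g_k}e_k$ with $\{g_k\}$ fixed, which Berner, Herr and Jorgensen \cite{BHJ} study for stationary sequences.

\begin{theorem}\label{rigid}
A Bessel family of unit vectors is effective in every order if and only if it is an orthonormal basis with repetitions, that is, it is linearly dense and any two members are parallel or orthogonal.
\end{theorem}

\begin{proof}
For an orthonormal basis with repetitions the $P_e$ commute, and $T=0$ in every order.

Conversely, let $F$ be effective in every order. Each class of parallel vectors is finite and may be listed consecutively. So we may keep one vector from each class and assume that no two members are parallel.

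Let $e,f\in F$ be distinct and not orthogonal, and let $X$ be the error operator of an order of $F\setminus\{e,f\}$. We claim that $P_eP_fX=0$. For finite $F$, put $f,e$ last. For infinite $F$, insert them after position $N$. This gives $X_{>N}P_eP_fX_{\le N}=0$, where $X_{\le N}$ and $X_{>N}$ are the error operators of the head and the tail. These contractions converge strongly to $X$ and, by \eqref{move}, to $I$. The claim follows.

The range of $P_fX$ thus lies in $\spn\{e\}\cap f^\perp=\{0\}$, so the range of $X$ lies in $\spn\{f\}$. By symmetry it lies in $\spn\{e\}$, and $X=0$. Hence $F\setminus\{e,f\}$ is again effective in every order.

Now delete any collection of disjoint non-orthogonal pairs from $F$, and let $E$ be what remains. Then
\begin{equation}\label{rem}
\sum_{e\in E}|\ip xe|^2\ge\|x\|^2\qquad(x\in\mathbb{H}).
\end{equation}
For finitely many pairs this is \eqref{move} with $T=0$. The general case follows by taking a limit, since $F$ is Bessel. Choose a maximal collection. Then $E$ is orthonormal, and by \eqref{rem} it is a basis. Suppose that the collection contains a pair $\{e,f\}$. Pick $b\in E$ with $\ip eb\ne0$, and replace $\{e,f\}$ by $\{e,b\}$. The new remainder is $(E\setminus\{b\})\cup\{f\}$, and \eqref{rem} with $x=b$ gives $|\ip bf|\ge1$. This is impossible, so $F=E$.
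\end{proof}

\section{Real Frames}\label{s:4}

In this section $F$ is a frame of $n$ unit vectors for $\R^d$, with bounds $A,B$ and coherence at most $\mu<1$. The letter $C$ denotes constants that depend only on $\mu$. The frame operator $S=\sum_{e\in F}ee^{\top}$ has trace $n$, so
\begin{equation}\label{sums}
Ad\le n\le Bd,\qquad\sum_{e,f\in F}\ip ef^2=\|S\|_{\HS}^2\le B^2d .
\end{equation}

Let $u$ be a standard Gaussian vector in $\R^d$. For $e\ne f$, the pair $(\ip ue,\ip uf)$ has the bivariate normal density $p_\rho(s,t)$ with correlation $\rho=\ip ef$. For $|\rho|\le\mu$ we have $p_\rho\le C$ everywhere, and the first and second derivatives of $p_\rho(s,t)$ in $(\rho,s,t)$ are bounded by $C$ for $|s|,|t|\le1$.

Our plan is to turn a Gaussian vector through half a circle and to use each $e$ near the moment when the moving vector crosses $e^\perp$. The error of the algorithm will follow this motion if the velocity is nearly a combination of the frame vectors in use at that moment. To measure this, put $\delta=B^{-5/6}$ and, for $0<\eps<1$,
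$$
F_u=\{e\in F:|\ip ue|\le\delta\},\qquad S_u=\frac1{2\delta B}\sum_{e\in F_u}ee^\top,\qquad Q_\eps(u)=\eps(S_u+\eps I)^{-1}.
$$
The operator $0\le Q_\eps(u)\le I$ is a regularized projection onto the orthogonal complement of $F_u$.

We begin with a deterministic estimate. Its proof shuffles each block at random, an idea that \cite{OZ} applies to the triangular part of a Gram matrix.

\begin{lemma}\label{follow}
Let $F=J_1\cup\dots\cup J_N$ be a partition, let $u_0,\dots,u_N\in\R^d$, and let $a_f\in\R$ for $f\in F$. Put $r_j=u_j-u_{j-1}-\sum_{f\in J_j}a_ff$ and
$$
U=\sum_j\sum_{e\in J_j}\max\{\ip{u_{j-1}}e^2,\ip{u_j}e^2\},\qquad W=\sum_j\sum_{e,f\in J_j}a_f^2\ip ef^2 .
$$
Then some order of $F$ satisfies $\|Tu_0-u_N\|\le\sum_j\|r_j\|+(2U+2W)^{1/2}$.
\end{lemma}

\begin{proof}
Give each $f\in J_j$ an independent uniform time $t_f\in(j-1,j)$, and order $F$ by these times. Let $v(t)$ be the result of applying to $u_0$, in this order, the $P_f$ with $t_f\le t$. We compare it with the path
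$$
w(t)=u_{j-1}+(t-j+1)r_j+\sum_{f\in J_j,\ t_f\le t}a_ff,\qquad j-1\le t\le j,
$$
for which $w(j)=u_j$. Between jumps, $\|v-w\|$ grows at rate at most $\|r_j\|$. At time $t_e$ we have the orthogonal decomposition
$$
(v-w)(t_e)=P_e\big[(v-w)(t_e-)\big]-\ip{w(t_e)}e\,e,
$$
so $\|v-w\|^2$ grows by at most $\ip{w(t_e)}e^2$. Since $\sqrt{(r+\sqrt q)^2+q'}\le r+\sqrt{q+q'}$ for nonnegative $r,q,q'$, induction gives
$$
\|Tu_0-u_N\|\le\sum_j\|r_j\|+\Big(\sum_e\ip{w(t_e)}e^2\Big)^{1/2}.
$$
Given $t_e=j-1+s$, the variable $\ip{w(t_e)}e$ has mean $\ip{(1-s)u_{j-1}+su_j}{e}+(1-s)a_e$ and variance $s(1-s)\sum_{f\in J_j\setminus\{e\}}a_f^2\ip ef^2$. Hence $\E\sum_e\ip{w(t_e)}e^2\le2U+2W$, and some choice of times does at least as well.
\end{proof}

\begin{proposition}\label{sweep}
Let $B\ge8$ and $0<\eps<1$. There are an order of $F$ and a unit vector $x$ with
$$
\|Tx+x\|\le C\Big(\frac{\E\tr Q_\eps(u)^2}{d}\Big)^{1/2}+\frac{C}{\eps B^{1/6}} .
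$$
\end{proposition}

\begin{proof}
Put $N=\lceil B^{2/3}\rceil$, $h=\pi/N$, $\beta=\delta/\tan(h/2)$ and $\lambda=2\delta B\eps$. Then
$$
\tan(h/2)\le h\le\pi B^{-2/3},\qquad hB\ge1,\qquad \delta B=B^{1/6},\qquad\beta\le\tfrac4\pi B^{-1/6}<1 .
$$
Let $y,z$ be independent standard Gaussian vectors, $\gamma(t)=y\cos t+z\sin t$, and $u_j=\gamma(jh)$. Then $u_0=y$ and $u_N=-y$. Let $J_j$ consist of those $e$ for which $\ip{\gamma(t)}e$ has a zero in $((j-1)h,jh)$. Almost surely these sets partition $F$. As $\ip{\gamma'(t)}e^2\le\ip ye^2+\ip ze^2$, we have
\begin{equation}\label{U}
\E U\le2h^2n\le CB^{-1/3}d .
\end{equation}

\emph{The coefficients.} Fix $j$, and let $m$ and $v$ be the values of $\gamma$ and $\gamma'$ at $(j-\frac12)h$. They are independent standard Gaussian vectors, and almost surely
$$
u_j-u_{j-1}=2\sin(h/2)\,v,\qquad J_j=\{e:|\ip me|<\tan(h/2)|\ip ve|\}.
$$
Write $Q=Q_\eps(m)$. The identity $I=Q+\eps^{-1}S_mQ$ gives
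$$
v=Qv+\lambda^{-1}\sum_{e\in F_m}\ip v{Qe}e .
$$
If $e\in F_m$ and $|\ip ve|>\beta$, then $e\in J_j$, and we put $a_e=2\sin(h/2)\lambda^{-1}\ip v{Qe}$. For the other $e\in J_j$ we put $a_e=0$. With $\chi_e$ the indicator of $|\ip ve|\le\beta$, this yields
\begin{equation}\label{r}
r_j=2\sin(h/2)\,(Qv+\lambda^{-1}X),\qquad X=\sum_{e\in F_m}\chi_e\ip v{Qe}e .
\end{equation}

\emph{The sum $W$.} The expected contribution of $J_j$ is at most
$$
h^2\lambda^{-2}\sum_{e,f\in F}\ip ef^2\;\E\big[\mathbf 1_{f\in F_m}\mathbf 1_{e\in J_j}\ip v{Qf}^2\big].
$$
Given $m$, the variable $\ip v{Qf}$ is centered Gaussian with variance at most $1$. So for $e=f$ the expectation is at most $\Prob(f\in F_m)\le\delta$. For $e\neq f$ we use the Cauchy--Schwarz inequality given $m$, together with $\Prob(e\in J_j\mid m)\le\exp(-\ip me^2/(2h^2))$ and $p_\rho\le C$. The expectation is then at most
$$
\sqrt3\,\E\big[\mathbf 1_{f\in F_m}\exp(-\ip me^2/(4h^2))\big]\le C\delta h .
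$$
By \eqref{sums} and $hB\ge1$,
\begin{equation}\label{W}
\E W\le Nh^2\lambda^{-2}(\delta Bd+C\delta hB^2d)\le\frac{Ch^2d}{\delta\eps^2}\le C\eps^{-2}B^{-1/2}d .
\end{equation}

\emph{The vector $X$.} Condition on $m$, and write $\E_v$ for the expectation in $v$. Let $G$ be the Gram matrix of $F_m$. Write $Qe=q_ee+\tilde e$ with $\tilde e\perp e$, so that $0\le q_e\le1$ and $\|\tilde e\|\le1$. Then $X=X'+X''$, where
$$
X'=\sum_{e\in F_m}q_e\chi_e\ip ve\,e,\qquad X''=\sum_{e\in F_m}\chi_e\ip v{\tilde e}\,e .
$$
Each diagonal term in the expansions of $\E_v\|X'\|^2$ and $\E_v\|X''\|^2$ is at most $\beta$. Let $e\ne f$ and $\rho=\ip ef$. The integral of $st\,p_0(s,t)$ over $[-\beta,\beta]^2$ vanishes, and $|p_\rho-p_0|\le C|\rho|$ there. Hence
$$
\big|\E_v\,\chi_e\chi_f\ip ve\ip vf\big|\le C\beta^2|\ip ef| .
$$
Let $\Pi$ be the orthogonal projection onto $\spn\{e,f\}$. Since $\Pi v$ and $v-\Pi v$ are independent,
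$$
\E_v\,\chi_e\chi_f\ip v{\tilde e}\ip v{\tilde f}=\E_v\,\chi_e\chi_f\Big(\ip{\Pi v}{\Pi\tilde e}\ip{\Pi v}{\Pi\tilde f}+\ip{\tilde e}{\tilde f}-\ip{\Pi\tilde e}{\Pi\tilde f}\Big).
$$
Here $\|\Pi\tilde e\|=|\ip{\tilde e}f|/\sqrt{1-\rho^2}$. Also $\E_v\chi_e\chi_f\le C\beta^2$, and $\|\Pi v\|\le C$ when $\chi_e\chi_f=1$. The last display is therefore bounded in absolute value by
$$
C\beta^2\big(|\ip{\tilde e}{\tilde f}|+|\ip{\tilde e}f|\big)\le C\beta^2\sum_{k=0}^2|\ip{Q^ke}f| .
$$
Each matrix $(\ip{Q^ke}f)_{e,f\in F_m}$ lies between $0$ and $G$ in the semidefinite order, so its Hilbert--Schmidt norm is at most $\|G\|_{\HS}$. Multiplying by $|\ip ef|$ and summing, we obtain
$$
\E_v\|X\|^2\le C\big(\beta|F_m|+\beta^2\|G\|_{\HS}^2\big).
$$
By \eqref{sums}, $\E|F_m|\le\delta Bd$ and $\E\|G\|_{\HS}^2\le\delta Bd+C\delta^2B^2d\le C(\delta B)^2d$. Consequently
\begin{equation}\label{X}
\lambda^{-2}\,\E\|X\|^2\le C\eps^{-2}\Big(\frac\beta{\delta B}+\beta^2\Big)d\le C\eps^{-2}B^{-1/3}d .
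\end{equation}

\emph{Conclusion.} We have $\E\|Qv\|^2=\E\tr Q^2$ and $2N\sin(h/2)\le\pi$. Lemma \ref{follow} and \eqref{U}--\eqref{X} give
$$
\E\min_{\text{orders}}\|Ty+y\|\le\pi(\E\tr Q^2)^{1/2}+C\eps^{-1}B^{-1/6}\sqrt d .
$$
The left side is at least $\E\|y\|$ times the minimum of $\|Tx+x\|$ over all orders and unit vectors. Since $\E\|y\|\ge\sqrt{2d/\pi}$, the proof is complete.
\end{proof}

When the coherence is small, $S_u$ is close to its mean, and we obtain an explicit estimate.

\begin{theorem}\label{incoherent}
There is an absolute constant $C_0$ with the following property. For every finite frame of unit vectors for $\R^d$ with bounds $A,B$ and coherence $\mu$, there are an order and a unit vector $x$ with
$$
\|Tx+x\|\le C_0\,\frac BA\,\big(\mu+B^{-1/12}\big).
$$
\end{theorem}

\begin{proof}
Since $\|Tx+x\|\le2$, we may assume $\mu\le\frac12$ and $B\ge8$. The constants $C$ are then absolute. Write $S_u=B^{-1}\sum_e\xi_eee^\top$ with $\xi_e=(2\delta)^{-1}\mathbf 1_{e\in F_u}$. The $\xi_e$ have a common mean $\bar\xi\ge\frac15$ and variance at most $1/\delta$. For $e\ne f$, their covariance is the average over $[-\delta,\delta]^2$ of $p_\rho-p_0$. By symmetry it is also the average of $\frac12(p_\rho+p_{-\rho})-p_0$, so it is at most $C\mu^2$. By \eqref{sums}, the operator $\Delta=S_u-\bar\xi S/B$ satisfies
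$$
\E\|\Delta\|_{\HS}^2\le(B^{-1/6}+C\mu^2)d .
$$
For $Q=Q_\eps(u)$ we have $\bar\xi QS/B=QS_u-Q\Delta$ and $\|QS_u\|\le\eps$. As $S\ge AI$, it follows that
$$
\|Q\|_{\HS}\le5(B/A)(\eps\sqrt d+\|\Delta\|_{\HS}).
$$
Now apply Proposition \ref{sweep} with $\eps=B^{-1/12}$.
\end{proof}

For fixed $\mu$ the operator $S_u$ need not be close to its mean. We will show that it still has few small eigenvalues. First we smooth its dependence on $u$. Fix a smooth probability density $\varphi$ supported in $[-1,1]$. For $0<\eps<1$ put $\varphi_\eps(t)=\eps^{-3}\varphi(t/\eps^3)$ and
$$
H_\eps(u)=\frac1B\sum_{f\in F}\varphi_\eps(\ip uf)ff^\top,\qquad R_\eps(u)=\eps(H_\eps(u)+\eps I)^{-1}.
$$

\begin{lemma}\label{smooth}
If $\delta\le\eps^3$, then $\E|\tr Q_\eps(u)-\tr R_\eps(u)|\le C(\eps^{1/2}+\eps^{-1}B^{-1/12})d$.
\end{lemma}

\begin{proof}
We have $H_\eps(u)-S_u=B^{-1}\sum_f\psi(\ip uf)ff^\top$, where $\psi=\varphi_\eps-(2\delta)^{-1}\mathbf 1_{[-\delta,\delta]}$. The function $\psi$ is supported in $[-\eps^3,\eps^3]$, and $\int\psi=0$, $\int|\psi|\le2$, $\int\psi^2\le C/\delta$. Subtracting $p_\rho(0,0)$ from the density shows that $|\E\,\psi(\ip ue)\psi(\ip uf)|\le C\eps^3$ for $e\ne f$. By \eqref{sums},
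$$
\E\|H_\eps(u)-S_u\|_{\HS}^2\le C(B^{-1/6}+\eps^3)d .
$$
Finally, $Q_\eps-R_\eps=\eps^{-1}Q_\eps(H_\eps-S_u)R_\eps$, whose trace is at most $\eps^{-1}\sqrt d\,\|H_\eps-S_u\|_{\HS}$ in absolute value.
\end{proof}

Next we isolate the few directions in which $R_\eps(u)e$ depends appreciably on $u$. Put
$$
\nu_\eps(e,f)=\frac1B\,\E\ip{R_\eps(u)e}f^2,\qquad\Gamma_\eps(e)=\sum_{f\in F}\nu_\eps(e,f)ff^\top .
$$
The matrix $\nu_\eps$ is symmetric, its entries lie in $[0,1/B]$, and its row sums are at most $1$. Let $V_\eps(e)$ be the span of the eigenvectors of $\Gamma_\eps(e)$ with eigenvalue at least $\eps^{15}$. Since $\tr\Gamma_\eps(e)\le1$, we have $\dim V_\eps(e)\le\eps^{-15}$.

\begin{lemma}\label{transport}
For $0<\tau<1$ and $\kappa\ge1$ there is a function $\omega$, depending only on $\tau$ and $\kappa$, such that $\omega(\eps)\to0$ as $\eps\to0$ and the following holds. If $B\le\kappa A$ and $0<\eps<1$, there are numbers $b_f\ge0$ with $\sum_fb_f\le\omega(\eps)n$ and
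$$
\E|\ip{R_\eps(u)e}f|\le b_f\qquad\text{for all $e,f\in F$ with }\dist(f,V_\eps(e))\ge\tau .
$$
\end{lemma}

\begin{proof}
Write $R=R_\eps$, $H=H_\eps$, and $s_f=\E\,\varphi_\eps(\ip uf)\|R(u)f\|$. We have $\E\,\varphi_\eps(\ip uf)\le1$ and $RHR\le\eps I$. By the Cauchy--Schwarz inequality and \eqref{sums},
\begin{equation}\label{sf}
\sum_fs_f\le\big(n\,B\,\E\tr RHR\big)^{1/2}\le(nB\eps d)^{1/2}\le n\sqrt{\kappa\eps}.
\end{equation}

Suppose that $\dist(f,V_\eps(e))\ge\tau$. Choose a unit vector $w\perp V_\eps(e)$ with $\ip wf\ge\tau$. The derivative of $R$ in the direction $w$ is $\partial_wR=-\eps^{-1}R(\partial_wH)R$. Since $\|\sum_ga_gg\|^2\le B\sum_ga_g^2$ for sums over $g\in F$, we get
$$
\|\partial_wR\,e\|^2\le\frac{\|\varphi'\|_\infty^2}{\eps^{14}B}\sum_{g\in F}\ip wg^2\ip{Re}g^2 ,
$$
and therefore
\begin{equation}\label{infl}
\E\|\partial_wR\,e\|^2\le\|\varphi'\|_\infty^2\,\eps^{-14}\ip{\Gamma_\eps(e)w}w\le\|\varphi'\|_\infty^2\,\eps .
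\end{equation}

We now slide $u$ along $w$ until it is nearly orthogonal to $f$. Write $u=v+sw$ with $v\perp w$. Let $K\ge1$ and $L=(K+1)/\tau$. With probability at least $1-2/K^2$, both $|s|\le K$ and $|\ip vf|\le K$. In that case $t\mapsto\ip wf\,\varphi_\eps(\ip{v+tw}f)$ is a probability density supported in $[-L,L]$. For $|t|\le L$,
$$
|\ip{R(u)e}f|\le\|R(v+tw)f\|+\int_{-L}^L\|\partial_wR(v+t'w)e\|\,dt' .
$$
Averaging over $t$ with that density gives
$$
|\ip{R(u)e}f|\le\int_{-L}^L\Big(\varphi_\eps(\ip{v+tw}f)\|R(v+tw)f\|+\|\partial_wR(v+tw)e\|\Big)\,dt .
$$
On $[-L,L]$, Lebesgue measure is at most $\sqrt{2\pi}\,\ee^{L^2/2}$ times the standard Gaussian measure. We integrate over $v$, use \eqref{infl}, and use the trivial bound $1$ on the exceptional event. This gives
$$
\E|\ip{R(u)e}f|\le b_f:=2K^{-2}+\sqrt{2\pi}\,\ee^{L^2/2}\big(s_f+\|\varphi'\|_\infty\sqrt\eps\big).
$$
By \eqref{sf}, it remains only to let $K=K(\eps,\tau)$ tend to infinity so slowly that $\ee^{L^2/2}\sqrt\eps\to0$.
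\end{proof}

If $e$ is far from $V_\eps(e)$, the lemma bounds $\E\ip{R_\eps e}e$ directly. If $e$ is close to $V_\eps(e)$, it is nearly a combination of many frame vectors with small coefficients, and we can apply the lemma to those vectors at a much smaller value of $\eps$. We reconcile the two cases by pigeonholing over scales, as in the proofs of regularity lemmas.

\begin{proposition}\label{span}
For $\mu<1$, $\kappa\ge1$ and $\eta>0$ there are $\eps\in(0,1)$ and $B_0$, depending only on $\mu,\kappa,\eta$, such that $\E\tr Q_\eps(u)\le\eta d$ whenever $B_0\le B\le\kappa A$.
\end{proposition}

\begin{proof}
Let $0<\tau\le\frac14\sqrt{2-2\mu}$, so that different members of $F$ are at least $4\tau$ apart. Let $k=\lceil1/\tau\rceil$. Choose $\tau^2\ge\eps_1>\dots>\eps_k>0$ successively so that
$$
D_i\,\omega(\eps_i)\le\tau,\qquad\text{where }D_i=1+\sum_{l<i}\eps_l^{-15}.
$$
These numbers depend only on $\tau$ and $\kappa$. Put $Y_i=\{e\in F:\dist(e,V_{\eps_i}(e))<\tau\}$. The sets $Y_i\setminus\bigcup_{l<i}Y_l$ are disjoint, so one of them has at most $\tau n$ elements. Fix such an $i$. Write $R=R_{\eps_i}(u)$, and take the numbers $b_f$ from Lemma \ref{transport} for $\eps_i$. We estimate $\E\ip{Re}e$ in three cases.

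If $e\in Y_i\setminus\bigcup_{l<i}Y_l$, we use the bound $1$. If $e\notin Y_i$, we use the bound $b_e$.

In the remaining case $e\in Y_l$ for some $l<i$. The projection of $e$ onto $V_{\eps_l}(e)$ equals $\Gamma_{\eps_l}(e)z$ for some $z$ with $\|z\|\le\eps_l^{-15}$. Thus
$$
\Big\|e-\sum_f\nu_{\eps_l}(e,f)\ip zf\,f\Big\|<\tau .
$$
Consider the $f\in F$ with $\dist(f,V_{\eps_i}(e))<\tau$. Their projections onto $V_{\eps_i}(e)$ lie in the unit ball and are more than $2\tau$ apart. By comparison of volumes, there are at most $p=(1+1/\tau)^{\eps_k^{-15}}$ of them. Each has weight $\nu_{\eps_l}(e,f)\le1/B$, and Lemma \ref{transport} applies to all other $f$. Hence
$$
\E\ip{Re}e\le\tau+\eps_l^{-15}\Big(\sum_f\nu_{\eps_l}(e,f)b_f+\frac pB\Big).
$$

We add these estimates over $e$. The column sums of each $\nu_{\eps_l}$ are at most $1$, so
$$
A\,\E\tr R\le\sum_e\E\ip{Re}e\le2\tau n+D_i\Big(\omega(\eps_i)+\frac pB\Big)n\le4\tau n
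$$
once $B\ge D_kp/\tau$. By \eqref{sums}, $\E\tr R\le4\kappa\tau d$. Since $Q_\eps$ increases with $\eps$, Lemma \ref{smooth} now shows that
$$
\E\tr Q_{\eps_k}\le\E\tr Q_{\eps_i}\le\big(4\kappa\tau+C\tau+C\eps_k^{-1}B^{-1/12}\big)d
$$
if also $B^{-5/6}\le\eps_k^3$. Choose $\tau$ small, put $\eps=\eps_k$, and then choose $B_0$ large.
\end{proof}

We arrive at our main result.

\begin{theorem}\label{main}
For $\mu\in[0,1)$, $\kappa\ge1$ and $\alpha\in(0,1)$ there is a number $A_0=A_0(\mu,\kappa,\alpha)$ with the following property. Let $d\ge1$, and let $F$ be a frame of unit vectors for $\R^d$ with coherence at most $\mu$ and bounds $A\ge A_0$ and $B\le\kappa A$. Then there are an order of $F$ and a unit vector $x$ with
$$
\|Tx+x\|\le\alpha .
$$
In this order, every bound of almost effectiveness is at least $(1-\alpha)^2$, and the lower frame bound of the auxiliary sequence $\{g_k\}$ is at most $2\alpha$.
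\end{theorem}

\begin{proof}
Since $\tr Q_\eps^2\le\tr Q_\eps$, Propositions \ref{sweep} and \ref{span} give an order and a unit vector with $\|Tx+x\|\le C\sqrt\eta+C\eps^{-1}B^{-1/6}$, provided that $B\ge\max\{8,B_0\}$. Choose $\eta$ so that the first term is at most $\alpha/2$. This fixes $\eps$ and $B_0$. Then choose $A_0\ge\max\{8,B_0\}$ so that the second term is at most $\alpha/2$ for $B\ge A_0$. The last assertions follow from $\|Tx\|\ge1-\alpha$ and \eqref{energy}.
\end{proof}

\begin{remark}
A repeated orthonormal basis shows that $\mu=1$ cannot be allowed. We do not know whether the hypothesis $B\le\kappa A$ is needed. The value of $A_0$ produced by Proposition \ref{span} is very large, and we do not claim that the exponent $1/12$ in Theorem \ref{incoherent} is optimal.
\end{remark}

\section{Infinite Frames and Complex Frames}\label{s:5}

We now show that Theorem \ref{main} extends neither to infinite dimensional spaces nor to complex scalars. The first example comes from a tree.

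\begin{theorem}\label{tree}
Let $q\ge2$, and let $V$ be the vertex set of the infinite $(q+1)$-regular tree. To each edge $\{v,w\}$ attach the unit vector $(\mathbf 1_v-\mathbf 1_w)/\sqrt2$ in the real space $\ell^2(V)$. These vectors form a frame with coherence $\frac12$ and bounds $\frac12(\sqrt q\mp1)^2$. In every order, this frame is almost effective with bound $\frac{47}{48}$.
\end{theorem}

\begin{proof}
The frame operator is half the graph Laplacian, and the adjacency operator has norm $2\sqrt q$ \cite{Ke}. This gives the frame bounds.

Fix an order and $x\in\ell^2(V)$. The step belonging to an edge $e$ replaces the values of the error at its endpoints by their mean $m_e$. Just before that step these two values are $m_e\pm c_e/\sqrt2$, with $c_e$ as in \eqref{energy}. Each value $x(v)$ occurs in this way at the first edge used at $v$. Hence
\begin{equation}\label{xm}
\|x\|^2\le2\|m\|^2+\|c\|^2 .
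\end{equation}
If $f$ immediately follows $e$ among the edges at a vertex, then $|m_f-m_e|=|c_f|/\sqrt2$. Also $|m_e|\le|x(v)|+\sum_{f\ni v}|c_f|$ for $v\in e$, so $m\in\ell^2$.

Choose a root. For an edge $e$, list the edges at its endpoint farther from the root in the order of their use. Select three consecutive ones that include $e$, and call the other two $e'$ and $e''$. The square of $r_e=m_e-\frac12(m_{e'}+m_{e''})$ is at most the sum of $c_f^2$ over the last two edges $f$ of this triple. The edges $e',e''$ are children of $e$, so the pairs $\{e',e''\}$ are disjoint, and each edge lies in at most two triples. Therefore
$$
\|m\|\le2^{-1/2}\|m\|+\|r\|\le2^{-1/2}\|m\|+\sqrt2\,\|c\| ,
$$
that is, $\|m\|\le2(\sqrt2+1)\|c\|$. By \eqref{xm}, $\|x\|^2\le(25+16\sqrt2)\|c\|^2\le48\|c\|^2$. Now apply \eqref{energy}.
\end{proof}

The complex example is random. For a finite family $Z$ of vectors in $\mathbb{C}^d$, viewed as the columns of a matrix, let $\Phi(Z)$ be the largest norm, over all orders, of the lower triangular part of the Gram matrix $Z^*Z$, diagonal included. Then $\Phi$ does not decrease when a vector is added, and
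\begin{equation}\label{Phi}
\|Z\|^2\le2\Phi(Z),\qquad|\Phi(Z)-\Phi(Y)|\le\|Z^*Z-Y^*Y\|_{\HS}.
\end{equation}
In the rest of this section, $C,C_1,C_2,C_3$ are absolute constants.

\begin{lemma}\label{tail}
Let $Z$ consist of at most $d$ independent complex Gaussian vectors in $\mathbb{C}^d$ with covariance $I/d$. Let $\Pi$ be the orthogonal projection onto a fixed hyperplane. Then for $t\ge0$,
$$
\Prob\big(\Phi(\Pi Z)>C_1(1+t^2)\big)\le \ee^{-t^2d}.
$$
\end{lemma}

\begin{proof}
We may assume that there are exactly $d$ vectors. We use the standard estimate \cite[Theorem 4.6.1]{V}, applied to the real and imaginary parts. It says that the Gram matrix $G$ of $k$ fixed vectors from $Z$ satisfies $\|G-I\|\le C\max\{r,r^2\}$, where $r=(\sqrt k+s)/\sqrt d$, with probability at least $1-2\ee^{-s^2}$. Take $s^2=3k\log(\ee d/k)$. There are at most $(\ee d/k)^k$ subsets of size $k$, and $2\sum_{k\ge1}\ee^{-2k}<\frac12$. So with probability at least $\frac12$, every subset of every size $k$ satisfies
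$$
\|G-I\|\le C\sqrt{(k/d)\log(\ee d/k)} .
$$
On this event, take any order and bisect it repeatedly. The strictly lower triangular part of the Gram matrix becomes a sum over levels $l\ge0$. The term of level $l$ is block diagonal, and each block is an off-diagonal corner of the Gram matrix of at most $2^{1-l}d$ vectors. Its norm is at most $C\sqrt{(l+1)2^{-l}}$. Summing over $l$, we find $\Prob(\Phi(Z)\le C_2)\ge\frac12$.

The real coordinates of $Z$ have variance $1/(2d)$. By Gaussian isoperimetry \cite{L}, with probability at least $1-\ee^{-t^2d}$ there is a $Y$ with $\Phi(Y)\le C_2$ and $\|Z-Y\|_{\HS}\le t$. Then \eqref{Phi} gives $\Phi(Z)\le C_2+2\sqrt{2C_2}\,t+t^2$. The Gram matrices of $Z$ and $\Pi Z$ differ by a matrix of rank at most one and norm at most $\|Z\|^2$. Hence $\Phi(\Pi Z)\le3\Phi(Z)$, again by \eqref{Phi}.
\end{proof}

\begin{theorem}\label{complex}
There is an absolute constant $c>0$ with the following property. Fix an integer $a\ge2$, and let $F$ consist of $n=ad$ independent uniformly distributed unit vectors in $\mathbb{C}^d$. With probability tending to $1$ as $d\to\infty$, the family $F$ is almost effective with bound $1-c$ in every order.
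\end{theorem}

As $d\to\infty$, the coherence of $F$ tends to $0$ in probability, because $\Prob(|\ip ef|>t)=(1-t^2)^{d-1}$. Its optimal frame bounds tend to $(\sqrt a\mp1)^2$ by the Bai--Yin theorem \cite[Chapter 5]{BS}. So for large $a$ and $d$ these frames satisfy every hypothesis of Theorem \ref{main} except that they are not real.

\begin{proof}
We obtain $F$ by normalizing independent complex Gaussian vectors $z_1,\dots,z_n$ with covariance $I/d$. With probability tending to $1$ we have $\frac12\le\|z_i\|^2\le2$ for all $i$, and we work on this event. Let $t$ be an absolute constant chosen below. Put $\Lambda=\max\{25,C_1(1+t^2)+2\}$, and let $c\le1/(100\Lambda^2)$.

Suppose that $\|Tx\|^2>1-c$ for some order and some unit vector $x$. The step belonging to $z_i$ subtracts a vector $\gamma_iz_i$ from the error, and $\sum|\gamma_i|^2\le2c$ by \eqref{energy}.

\emph{Batches.} Cut the order into consecutive batches $J_1,\dots,J_N$, and let $Z_j=(z_i)_{i\in J_j}$. A batch is closed as soon as it has $d$ elements or $\Phi(Z_j)\ge\Lambda$, or when the vectors run out. Call it \emph{heavy} if $\Phi(Z_j)\ge\Lambda$. Then $a\le N\le n$, and at least $N-a$ batches are heavy. Adding one vector to a family with $\Phi<\Lambda$ adds part of a row, part of a column and a diagonal entry to the triangular matrix. By \eqref{Phi}, this raises $\Phi$ by at most $4\sqrt\Lambda+2\le\Lambda$. Thus $\Phi(Z_j)\le2\Lambda$ and $\|Z_j\|^2\le4\Lambda$ for all $j$.

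Let $y_j$ be the error at the start of batch $j$. The error just after the step of $z_i$ is orthogonal to $z_i$. Hence $(\ip{y_j}{z_i})_{i\in J_j}$ is the image of $(\gamma_i)_{i\in J_j}$ under the lower triangular part of $Z_j^*Z_j$. It follows that
$$
\sum_j\sum_{i\in J_j}|\ip{y_j}{z_i}|^2\le8\Lambda^2c,\qquad\sum_{j<N}\|y_{j+1}-y_j\|^2\le8\Lambda c .
$$

\emph{Rounding.} Put $\sigma^2=\Lambda c/N$, and choose $\hat y_j\in\sigma d^{-1/2}(\mathbb{Z}+\mathrm{i}\mathbb{Z})^d$ with $\|\hat y_j-y_j\|\le\sigma$. Then
\begin{equation}\label{path}
\tfrac12\le\|\hat y_j\|\le2,\qquad\sum_{j<N}\|\hat y_{j+1}-\hat y_j\|^2\le24N\sigma^2 ,
\end{equation}
and $\sum_j\sum_{i\in J_j}|\ip{\hat y_j}{z_i}|^2\le24\Lambda^2c$. For $i\in J_j$ let $\zeta_i=\ip{z_i}{\hat y_j}/\|\hat y_j\|$, and let $\Pi_j$ be the projection onto $\hat y_j^\perp$. The Gram matrices of $Z_j$ and $\Pi_jZ_j$ differ by $\sum_{i\in J_j}|\zeta_i|^2$ in Hilbert--Schmidt norm. So by \eqref{Phi},
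\begin{equation}\label{event}
\sum_{i=1}^n|\zeta_i|^2\le96\Lambda^2c\le1,\qquad\Phi(\Pi_jZ_j)\ge\Lambda-1\ \text{ for each heavy batch.}
\end{equation}

\emph{Counting.} Fix $N$. We count the possible data, which consist of the partition, the set of heavy batches, and a lattice path satisfying \eqref{path}. There are at most $N^n\le a^n\ee^{Nd}$ partitions and at most $2^N$ sets of heavy batches. A ball of radius $r$ in $\R^m$ contains at most $(C(1+r/\sqrt m))^m$ integer points. So there are at most $(CN/c)^d$ choices of $\hat y_1$ and at most $C^{Nd}$ choices of the increments. The total is at most
$$
a^nc^{-d}\ee^{C_3Nd},
$$
where $C_3$ does not depend on $t$, $\Lambda$ or $c$. We now choose $t^2=C_3$.

For fixed data, and without conditioning on the norms of the $z_i$, the $\zeta_i$ are independent complex Gaussian variables of variance $1/d$. Thus $d\sum|\zeta_i|^2$ is a sum of $n$ independent standard exponential variables, and
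\begin{equation}\label{ball}
\Prob\Big(\sum|\zeta_i|^2\le s\Big)\le\frac{(sd)^n}{n!}\le\Big(\frac{\ee s}a\Big)^n .
\end{equation}
The families $\Pi_jZ_j$ are independent of one another and of the $\zeta_i$. By Lemma \ref{tail}, the probability of \eqref{event} is at most $(96\ee\Lambda^2c/a)^n\ee^{-C_3d(N-a)}$. We multiply by the number of data, use $d\le n/2$, and sum over $N$. The result is at most
$$
n\big(96\,\ee^{1+C_3}\Lambda^2\sqrt c\,\big)^n ,
$$
which tends to $0$ if the absolute constant $c$ is small enough.
\end{proof}

The complex scalars enter through \eqref{ball}, whose factor $a^{-n}$ cancels the factor $a^n$ in the number of partitions. For real Gaussian variables the corresponding factor is only $a^{-n/2}$.

\section{Applications}\label{s:6}

Theorem \ref{main} produces an approximate eigenvector of $T$, so it also controls repeated passes through a finite linear system.

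\begin{corollary}\label{systems}
Let $\mu<1$, $\kappa\ge1$ and $0<\alpha<1$. Consider a consistent real system of $n$ equations in $d$ unknowns. Assume that its matrix has rank $d$, condition number at most $\sqrt\kappa$, and unit rows of coherence at most $\mu$. If $n/d\ge\kappa A_0(\mu,\kappa,\alpha)$, then there are an order of the rows and an initial guess, different from the solution, such that for every $k$ the error after $k$ cyclic Kaczmarz sweeps is at least $1-k\alpha$ times the initial error.
\end{corollary}

\begin{proof}
The optimal frame bounds of the rows satisfy $B\le\kappa A$ and $B\ge n/d$, so $A\ge A_0$. Take the order and the vector $x$ from Theorem \ref{main}, and let $x$ be the initial error. As $\|T\|\le1$, induction gives $\|T^kx-(-1)^kx\|\le k\alpha$.
\end{proof}

On the same system, $n$ independent random steps multiply the expected squared error by at most $\ee^{-n/(\kappa d)}$ \cite{SV}. The redundancy that makes the randomized method fast thus guarantees that some fixed order is slow.

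Our last corollary is the finite counterpart of Theorem \ref{tree}.

\begin{corollary}\label{graphs}
For $\gamma,\alpha\in(0,1)$ there is a $D_0$ with the following property. Consider a finite connected simple $D$-regular graph with $D\ge D_0$, whose nonzero Laplacian eigenvalues are at least $\gamma D$. There are an order of its edges and a real function $x$ on its vertices, of mean $0$ and norm $1$, such that averaging once along each edge, in this order, turns $x$ into a function within distance $\alpha$ of $-x$.
\end{corollary}

\begin{proof}
The vectors $(\mathbf 1_v-\mathbf 1_w)/\sqrt2$ attached to the edges form a frame for the space of functions of mean $0$, with coherence $\frac12$ and bounds $\gamma D/2$ and $D$. Apply Theorem \ref{main} with $\mu=\frac12$ and $\kappa=2/\gamma$.
\end{proof}

The corollary holds however large the girth of the graph is. Such a graph may agree with the $D$-regular tree on large balls, and on the tree every order removes at least $\frac1{48}$ of the squared norm of every vector.

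\end{document}
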